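# Submodular Maximization over Matroid Bases via Local Search with Random Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative submodular function over the bases of a matroid $\mathcal M$ with $m$ elements and rank $n$. Filmus showed that on strongly base orderable matroids, local search with exchanges of size $k$ has approximation ratio $(k-1)/(2n-k-1)$. We give a randomized local search algorithm which evaluates the function on $2^km^{O(1)}$ bases and has expected ratio $\Omega(\sqrt{k/n})$ on every matroid, for $1\le k\le n$. More precisely, its ratio is $\Omega(\gamma(\mathcal M,k))$ for an explicit parameter $\gamma$.

The algorithm is optimal up to a constant factor in two senses: (1) on every single matroid, for $k\ge\log m$, among algorithms which evaluate $2^k$ bases; (2) in the worst case over matroids of rank $n$, for $\log n\le k\le n$, among algorithms which evaluate $2^k$ arbitrary sets. We also extend Filmus's exact ratios for partition constraints to all matroids, and find the exact ratio for symmetric functions.

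*Keywords:* submodularity, matroid bases, local search, query complexity

## 1. Introduction

Let $f\colon 2^{\mathcal U}\to\mathbb R_{\ge0}$ be submodular, that is,
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B),\qquad A,B\subseteq\mathcal U,$$
and let $\mathcal M$ be a matroid of rank $n$ on the $m$-element set $\mathcal U$. Our goal is a base of $\mathcal M$ on which $f$ is large. Filmus [1, Theorems 9 and 10] analyzed local search with exchanges of up to $k$ elements. Its worst-case ratio is exactly
$$\frac{k-1}{2n-k-1}\tag{1}$$
under a partition constraint, and the guarantee extends to strongly base orderable matroids. Vondrák [2] showed that a constant ratio over arbitrary matroids requires exponentially many queries. As far as we know, the earlier polynomial-time guarantees for arbitrary matroids are all $O(1/n)$ in the worst case (see Appendix A).

An example suggests that the correct order is the square root of (1). Suppose that every base omits exactly $t$ out of $n$ special elements, and that we need to guess which ones an optimal base omits. A random guess finds a $t/n$ fraction of them. The best of $2^k$ guesses finds roughly $k$ of them, a $k/t$ fraction. The two fractions meet at $\sqrt{k/n}$.

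We show that this guessing problem governs submodular maximization. For each matroid we define a parameter $\gamma(\mathcal M,k)$, given by formula (3) below, and prove the following.

- A randomized algorithm which evaluates $f$ on $2^km^{O(1)}$ bases has expected ratio $\Omega(\gamma(\mathcal M,k))$. For $k\le n$ this is $\Omega(\sqrt{k/n})$ (Theorem 7).
- For every $\mathcal M$ and $k\ge\log m$, no algorithm which evaluates $f$ on $2^k$ bases, and on no other sets, has ratio above $18\gamma(\mathcal M,k)$ (Theorem 9).
- For $\log n\le k\le n$, there is a matroid of rank $n$ on at most $n^3$ elements on which no algorithm evaluating $2^k$ arbitrary sets has ratio above $40\sqrt{k/n}$ (Theorem 10).
- Formula (1) and its monotone counterpart hold for all matroids. For symmetric functions, a case left out in [1], the exact worst-case ratio of the same local search is $(n-1)/(3n-2k-1)$ (Theorem 11).

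In particular, as a function of the rank, the best ratio attainable in polynomial time in the value oracle model is $\Theta(\sqrt{(\log n)/n})$.

*Organization.* The method for choosing starting bases, and the inequalities used to analyze exchanges, appear in §2. The algorithm, the matching hardness results and the exact ratios appear in §3.

*Notation.* We write $\overline A=\mathcal U\setminus A$, $z_+=\max(z,0)$ and $w(A)=\sum_{i\in A}w_i$. Logarithms are to base 2, and $k$ is a positive integer. The rank function of $\mathcal M$ is $\rho$. The dual matroid, whose bases are the complements of the bases of $\mathcal M$, is $\mathcal M^*$.

## 2. Method

After defining $\gamma$ (§2.1), we construct a list of bases, one of which has a large weighted intersection with an unknown base (§2.2). We then show how single exchanges turn such an intersection into function value (§2.3), and compare this with continuous methods (§2.4).

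### 2.1. Setup

The *balanced point* of $\mathcal M$ is the point $x$ of minimum Euclidean norm in the convex hull of the indicator vectors of the bases. The balanced point of $\mathcal M^*$ is $\mathbf 1-x$. We use three known results.

- **(F1)** (Brualdi [3]) For any bases $X,Y$ there is a bijection $\pi\colon X\setminus Y\to Y\setminus X$ such that $X-a+\pi(a)$ is a base for each $a\in X\setminus Y$.
- **(F2)** (Fujishige [4]) Each level set $\Lambda=\{i:x_i\le\lambda\}$ satisfies $x(\Lambda)=\rho(\Lambda)$. The point $x$ can be computed in polynomial time, and so can a representation of $x$ as a convex combination of bases (Cunningham [5]).
- **(F3)** (Chekuri, Vondrák and Zenklusen [6]) There is a random base $O$ with $\Pr[i\in O]=x_i$ for all $i$, such that every set $J$ satisfies $\Pr[J\subseteq O]\le\prod_{i\in J}x_i$ and $\Pr[J\subseteq\overline O]\le\prod_{i\in J}(1-x_i)$.

By (F2), $x_i=0$ exactly when $i$ is a loop. Also, each set $\{i:x_i=\lambda\}$ has integral $x$-weight, so all non-zero coordinates of $x$ are at least $1/m$.

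For $y\in[0,1]^{\mathcal U}$ and $0<\epsilon\le1$, let
$$H(y,\epsilon)=\epsilon\sum_{i\colon 0<y_i<\epsilon}y_i\log\frac{2\epsilon}{y_i}.\tag{2}$$
Our parameter is
$$\gamma(\mathcal M,k)=\max\bigl\{\epsilon\in(0,1] : H(x,\epsilon)\le k\ \text{ or }\ H(\mathbf 1-x,\epsilon)\le k\bigr\}.\tag{3}$$
The function $H(y,\epsilon)/\epsilon$ is non-decreasing and left-continuous in $\epsilon$, and $H(x,1/m)=0$. Hence the maximum exists and is at least $1/m$. Moreover, for $C\ge1$,
$$H(y,\epsilon/C)\le H(y,\epsilon)/C,\qquad \gamma(\mathcal M,Ck)\le C\gamma(\mathcal M,k).\tag{4}$$

Matroids are given by independence oracles. An arithmetic operation, or the drawing of a uniform real number, counts as one step.

### 2.2. Starting bases

**Proposition 1.** *Let $\mathcal M$ have balanced point $x$. In time $2^km^{O(1)}$ one can generate a random list $\mathcal L(\mathcal M)$ of bases with the following property. For every base $O$, all weights $w\colon O\to\mathbb R_{\ge0}$ and every $\epsilon\in(0,1]$ with $H(x,\epsilon)\le k$,*
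$$\mathbb E\max_{S\in\mathcal L(\mathcal M)}w(S\cap O)\ge\frac{\epsilon}{640}\,w(O).$$

We will use a standard rejection sampling argument; see Chatterjee and Diaconis [7] for related bounds.

**Lemma 2.** *Let $\mu,\nu$ be probability measures, where $\nu$ has density $L$ with respect to $\mu$, and let $G\ge0$ be bounded. If $\omega_1,\dots,\omega_N$ are independent samples from $\mu$, then*
$$\mathbb E\max_jG(\omega_j)\ge(1-1/e)\,\mathbb E_\nu[G\cdot 1_{L\le N}].$$

*Proof.* Mark $\omega_j$ with probability $L(\omega_j)/N$ if $L(\omega_j)\le N$, and leave it unmarked otherwise. Each sample is marked with some probability $p\le1/N$. The value of $G$ at the first marked sample, or $0$ if there is none, has expectation
$$\sum_{j=0}^{N-1}(1-p)^j\,\frac{\mathbb E_\nu[G\cdot1_{L\le N}]}{N}\ge\bigl(1-(1-1/N)^N\bigr)\,\mathbb E_\nu[G\cdot1_{L\le N}].\qquad\square$$

*Proof of Proposition 1.* The list contains the bases in a convex decomposition of $x$. In addition, for each of the at most $m$ non-empty sets of the form $V=\{i:0<x_i\le\lambda\}$, we repeat the following experiment $N=8m^22^k$ times.

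1. Give each $i\in V$ an independent time $\tau_i$, uniform in $[0,1/x_i]$.
2. Scan $V$ in order of increasing time, greedily building an independent set $I$.
3. Extend $I$ to a base, and add this base to the list.

By (4), it suffices to prove the bound $\epsilon w(O)/8$ under the assumption $H:=H(x,\epsilon)\le k/80$. Let $V=\{i:0<x_i<\epsilon\}$ and $T=O\cap V$. Some base $S$ of the decomposition satisfies
$$w(S\cap O)\ge\sum_{i\in O}w_ix_i\ge\epsilon\,w(O\setminus T).$$
Since $\max(a,b/7)\ge(a+b)/8$, it remains to show that the best of the $N$ experiments on $V$ has expected weight $w(I\cap T)$ at least $\epsilon w(T)/7$. We may assume that $T\ne\emptyset$.

Put $R=\rho(V)=x(V)$. On $V$, the weights $\log(2\epsilon/x_i)$ are at least $1$ and decrease with $x_i$. They are therefore a non-negative combination of indicators of sets $\{i:0<x_i\le\lambda\}$. As $T$ is independent, (F2) gives
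$$|T|\le R\le H/\epsilon,\qquad\sum_{i\in T}\log\frac{2\epsilon}{x_i}\le H/\epsilon.\tag{5}$$

Name the elements of $T$ as $1,\dots,|T|$ in order of non-increasing weight, and set $p_t=t/(4R)\le1/4$. Let $\mu$ be the distribution of the times. Define $\nu$ by independently replacing each $\tau_t$, $t\in T$, with probability $\epsilon$, by a uniform point of $[0,p_t]$. Under $\nu$ the times are still independent. Let $Y=\{t\in T:\tau_t\le p_t\}$. Then
$$\Pr_\nu[t\in Y]\ge\epsilon,\qquad\Pr_\nu[\tau_t\le p]\le\epsilon+x_t\le2\epsilon\quad(t\in T,\ p\le1).\tag{6}$$

*Step 1: under $\nu$, the greedy scan keeps much of $Y$.* Fix $t$, and let $X=\{i\in V:\tau_i\le p_t\}$ and $Z=X\setminus T$. Choose, as a function of $Z$ alone, a maximal subset $T'\subseteq T$ which is independent in the contraction $\mathcal M/Z$. Then $|T\setminus T'|\le\rho(Z)\le|Z|$.

The set $I\cap X$ has size $\rho(X)\ge\rho(Z)+|X\cap T'|$, and at most $\rho(Z)$ of its elements lie in $Z$. Hence the scan rejects at most $|X\cap(T\setminus T')|$ elements of $X\cap T$. Since $Z$ is independent of the times of $T$, (6) bounds the expectation of this number by
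$$2\epsilon\,\mathbb E|Z|\le2\epsilon p_tR=\epsilon t/2.$$
The set $Y\cap\{1,\dots,t\}$ is contained in $X\cap T$ and has expected size at least $\epsilon t$. Thus $\mathbb E_\nu|I\cap Y\cap\{1,\dots,t\}|\ge\epsilon t/2$ for every $t$. Summation by parts yields
$$\mathbb E_\nu\,w(I\cap Y)\ge\epsilon w(T)/2.\tag{7}$$

*Step 2: the density $L$ of $\nu$ is rarely large.* The factor of $L$ belonging to $t$ equals $1-\epsilon$ if $t\notin Y$. If $t\in Y$, it equals $1-\epsilon+\epsilon/(p_tx_t)\le2^{\ell_t}$, where
$$\ell_t=\log\frac{2\epsilon}{x_t}+\log\frac{4R}{t},\qquad 0\le\ell_t\le\log(8m^2).$$
We have $\sum_{t\le R}\log(4R/t)\le R\log(4e)\le4R$, so (5) gives $\sum_{t\in T}\ell_t\le5H/\epsilon$. By (6),
$$\mathbb E_\nu\sum_{t\in Y}\ell_t\le10H\le k/8.$$
If $t\in Y$ and $L>N$, then $\sum_{s\in Y\setminus\{t\}}\ell_s>k$. The latter event is independent of $\tau_t$, and has probability at most $1/8$ by Markov's inequality. Therefore
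$$\mathbb E_\nu[w(Y)\cdot1_{L>N}]\le\sum_{t\in T}w_t\cdot2\epsilon\cdot\tfrac18=\epsilon w(T)/4.$$
Together with (7), this shows that $\mathbb E_\nu[w(I\cap T)\cdot1_{L\le N}]\ge\epsilon w(T)/4$. Lemma 2 completes the proof, since $(1-1/e)/4>1/7$. $\square$

### 2.3. Exchange inequalities

Our first inequality underlies the usual analysis of single exchanges; compare Lee et al. [8].

**Lemma 3.** *Let $f$ be submodular, let $X,Y$ be bases, and let $\pi$ be as in (F1). Then*
$$\sum_{a\in X\setminus Y}\bigl(f(X-a+\pi(a))-f(X)\bigr)\ge f(X\cup Y)+f(X\cap Y)-2f(X).$$

*Proof.* By submodularity, the term of $a$ is at least $[f(X+\pi(a))-f(X)]+[f(X-a)-f(X)]$. Again by submodularity, the first brackets sum to at least $f(X\cup Y)-f(X)$, and the second brackets sum to at least $f(X\cap Y)-f(X)$. $\square$

The next lemma combines two classical constructions, the monotone lower envelope and the greedy vector (see Lovász [9]).

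**Lemma 4.** *If $g$ is non-negative and submodular on a set $C$, then there are $w_0\ge0$ and $w\colon C\to\mathbb R_{\ge0}$ such that $g(T)\ge w_0+w(T)$ for all $T\subseteq C$, with equality for $T=C$.*

*Proof.* Let $h(T)=\min_{T\subseteq T'\subseteq C}g(T')$. This function is non-negative and monotone, and satisfies $h\le g$ and $h(C)=g(C)$. Applying the submodularity of $g$ to two minimizers shows that $h$ is submodular.

Enumerate $C$, and let $C_j$ consist of its first $j$ elements. Set $w_0=h(\emptyset)$, and give the $j$th element the weight $h(C_j)-h(C_{j-1})$. Then $w_0+w(C)=h(C)$, and submodularity gives
$$h(T)-h(\emptyset)=\sum_j\bigl(h(T\cap C_j)-h(T\cap C_{j-1})\bigr)\ge w(T).\qquad\square$$

Fix a non-negative submodular $f$ and a base $O$. Apply Lemma 4 to $f$ on $O$, and to $T\mapsto f(\overline T)$ on $\overline O$. We get non-negative $v_0,v,u_0,u$ such that for all $X\subseteq\mathcal U$,
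$$f(X\cap O)\ge v_0+v(X\cap O),\qquad f(X\cup O)\ge u_0+u(\overline X\cap\overline O),\tag{8}$$
and $v_0+v(O)=u_0+u(\overline O)=f(O)$. Let $W(X)$ be the sum of the two right-hand sides in (8).

The *exchange walk* from a base $S$ is a sequence of bases $X_0=S,X_1,\dots,X_n$. Given $X_j$, form the bipartite graph of pairs $(a,b)\in X_j\times\overline{X_j}$ for which $X_j-a+b$ is a base. Give such a pair the weight $f(X_j-a+b)-f(X_j)$, and find a matching of maximum weight; it has at most $n$ edges. To obtain $X_{j+1}$, perform a single exchange, choosing each edge of the matching with probability $1/n$. With the remaining probability, let $X_{j+1}=X_j$. The walk evaluates $f$ only on bases.

**Lemma 5.** *If $n\ge2$, then the exchange walk from $S$ satisfies $\mathbb E\max_jf(X_j)\ge\frac29W(S)$.*

*Proof.* Let $p=1-1/n$ and $F_j=\mathbb E f(X_j)$. In each step, conditioned on the past, a given element enters or leaves with probability at most $1/n$. So it keeps its initial status for $j$ steps with probability at least $p^j$, and (8) gives
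$$\mathbb E[f(X_j\cup O)+f(X_j\cap O)]\ge p^jW(S).$$
The bijection (F1) between $X_j$ and $O$ is one of the available matchings. Hence Lemma 3 implies
$$F_{j+1}\ge\Bigl(1-\frac2n\Bigr)F_j+\frac{p^j}{n}W(S).$$
By induction, starting from $F_0\ge0$,
$$F_j\ge\bigl(p^j-(1-2/n)^j\bigr)W(S)\ge p^j(1-p^j)W(S).$$
The least $j$ with $p^j\le2/3$ satisfies $j\le n$ and $p^j\ge1/3$. For this $j$ we get $F_j\ge\frac29W(S)$. $\square$

Our last inequality extends [1, Lemma 6] to arbitrary matroids. That lemma exchanges $k$ matched pairs at once, which need not produce a base in general. We instead walk backwards from $O$, choosing a new bijection at each step.

**Lemma 6.** *Let $S,O$ be bases with $d=|O\setminus S|\ge2$, and let $1\le k\le d$. There is a random base $X$ with $|X\setminus S|=k$ such that every submodular $f$ satisfies*
$$\mathbb Ef(X)\ge\frac{k(d-k)\,\Gamma+k(k-1)f(O)+(d-k)(d-k-1)f(S)}{d(d-1)},$$
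*where $\Gamma=f(S\cup O)+f(S\cap O)$.*

*Proof.* Let $X_d=O$. Given $X_j$, take a bijection $\pi\colon X_j\setminus S\to S\setminus X_j$ as in (F1), choose $a\in X_j\setminus S$ uniformly, and let $X_{j-1}=X_j-a+\pi(a)$. Conditioned on the past, $a$ is uniform in $X_j\setminus S$ and $\pi(a)$ is uniform in $S\setminus X_j$. Thus $X_j\setminus S$ is a uniform $j$-subset of $O\setminus S$, and $S\setminus X_j$ is a uniform $j$-subset of $S\setminus O$.

Adding a constant to $f$ changes both sides of the claim equally, so assume $f(S)=0$. By [1, Lemma 3], a submodular function $g$ on a $d$-set $C$ has average at least $\frac jdg(C)+(1-\frac jd)g(\emptyset)$ on $j$-subsets. Applying this to $A\mapsto f(S\cup A)$ and to $A\mapsto f(S\setminus A)$, we get
$$\mathbb E[f(X_j\cup S)+f(X_j\cap S)]\ge\frac jd\,\Gamma.$$
With $F_j=\mathbb Ef(X_j)$, Lemma 3 now gives $F_{j-1}\ge(1-2/j)F_j+\Gamma/d$. For $j\ge2$ the coefficient of $F_j$ is non-negative, and
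$$(j-2)(d-j)+(d-1)=(j-1)(d-j+1).$$
Downward induction from $j=d$ therefore proves
$$d(d-1)F_j\ge j(d-j)\Gamma+j(j-1)f(O)\qquad(1\le j\le d).$$
Take $X=X_k$. $\square$

### 2.4. Relation to the multilinear relaxation

Random single exchanges guided by an optimal matching or base are familiar from the random greedy algorithm of Buchbinder et al. [10]. The recurrence in Lemma 5 is a discrete form of the Frank–Wolfe analysis of Du et al. [11] and of Mualem and Feldman [12]. Started at a fractional point $z$, their algorithms achieve a ratio approaching $(1-\|z\|_\infty)/4$.

That bound vanishes when $z$ is a base. Lemma 5 replaces $1-\|z\|_\infty$ by a weighted overlap with the optimum. The weights are unknown, but they are fixed in advance. A single good start in a long list is therefore enough, and Proposition 1 supplies one.

## 3. Applications

From now on $f$ is non-negative and submodular, $\mathcal M$ has rank $n\ge2$, and $O$ is a base maximizing $f$ unless stated otherwise. A randomized algorithm has *approximation ratio* $\theta$ on $\mathcal M$ if, for every such $f$, it returns a base of expected value at least $\theta f(O)$. An evaluation of $f$ is a *query*, and an evaluation on a base is a *base query*.

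*Comments.* (1) The hardness results restrict only the queries to $f$. The algorithm may know the matroid and may use unlimited computation.

(2) Local search and the random set algorithm of [1] use only base queries, as does our algorithm. We do not claim that $\gamma$ determines the best ratio on each individual matroid when arbitrary queries are allowed. For that model we prove tightness in the worst case.

(3) We have not optimized the constants. The explicit bound in Theorem 7(b) exceeds (1) only when $n/k$ is large.

### 3.1. Local search with random restarts

The algorithm has a parameter $k$. It runs an exchange walk from each base in $\mathcal L(\mathcal M)$, and from the complement of each base in $\mathcal L(\mathcal M^*)$. It returns the best base visited.

**Theorem 7.** *The algorithm runs in time $2^km^{O(1)}$ and makes only base queries.*

*(a) On every matroid $\mathcal M$, its approximation ratio is at least $\gamma(\mathcal M,k)/2880$.*

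*(b) If $k\le n$, then its approximation ratio is at least $\sqrt{k/n}\,/5760$.*

*Proof.* Let $\gamma=\gamma(\mathcal M,k)$. If $H(x,\gamma)\le k$, apply Proposition 1 to $\mathcal M$, the base $O$ and the weights $v$ of (8). Otherwise $H(\mathbf 1-x,\gamma)\le k$, and we apply it to $\mathcal M^*$, the base $\overline O$ and the weights $u$. In either case the starting bases satisfy $\mathbb E\max_SW(S)\ge\gamma f(O)/640$. Conditioning on the starting bases and applying Lemma 5 proves (a).

For (b), let $\epsilon=\frac12\sqrt{k/n}\le\frac12$. The coordinates of $x$ sum to $n$, so at most $2n$ elements have $1-x_i<\epsilon$. Since $y\log(2\epsilon/y)\le2\epsilon$ for $0<y<\epsilon$, we get $H(\mathbf 1-x,\epsilon)\le4n\epsilon^2=k$. Hence $\gamma\ge\epsilon$. $\square$

To show that both parts are tight, we hide a good base from the algorithm, following Feige et al. [13] and Svitkina and Fleischer [14].

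**Lemma 8.** *Let $f$ be a random non-negative submodular function whose maximum over the bases is a constant $\mathrm{OPT}>0$. Let $f_0$ be a fixed set-function which is at most $\theta\cdot\mathrm{OPT}$ on all bases. Suppose that $\Pr[f(X)\ne f_0(X)]\le2\cdot4^{-k}$ for every base $X$ and every permitted query $X$. Then any algorithm making at most $2^k$ queries has ratio at most $\theta+4\cdot2^{-k}$.*

*Proof.* Fix the random choices of the algorithm, making it a decision tree whose leaves are bases. Follow the path determined by $f_0$. With probability at least $1-2(2^k+1)4^{-k}\ge1-4\cdot2^{-k}$, the functions $f$ and $f_0$ agree on all queries along this path and on its leaf. In that event the output on $f$ has value at most $\theta\cdot\mathrm{OPT}$. Now average over the random choices. $\square$

**Theorem 9.** *For every matroid $\mathcal M$ and every $k\ge\log m$, an algorithm which makes at most $2^k$ queries, all of them base queries, has approximation ratio at most $18\gamma(\mathcal M,k)$ on $\mathcal M$.*

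*Proof.* We may assume that $\gamma=\gamma(\mathcal M,k)\le1/10$. Let $\epsilon=2\gamma$ and $\eta=5\epsilon\le1$. By (3), both $H(x,\epsilon)$ and $H(\mathbf 1-x,\epsilon)$ exceed $k$.

Let $C=\{i:0<x_i<\epsilon\}$. Put $v_i=\log(2\epsilon/x_i)$ for $i\in C$, and $v_i=0$ otherwise. Define $u$ in the same way from $\mathbf 1-x$.

Draw $O$ as in (F3). For each level set $\Lambda$ we have $|O\cap\Lambda|\le\rho(\Lambda)=\mathbb E|O\cap\Lambda|$, so equality always holds. Therefore $v(O)$ equals the constant $\sigma=H(x,\epsilon)/\epsilon$. Similarly, $u(\overline O)=H(\mathbf 1-x,\epsilon)/\epsilon$. Define
$$\alpha(X)=\frac{u(\overline X\cap\overline O)}{u(\overline O)},\qquad\beta(X)=\frac{v(X\cap O)}{v(O)},\qquad f(X)=\Phi(\alpha(X),\beta(X)),$$
where
$$\Phi(\alpha,\beta)=\eta+(\alpha-\eta)(\beta-\eta)-(\eta-\alpha)_+(\eta-\beta)_+.$$

On $[0,1]^2$ the function $\Phi$ is non-negative and concave in each variable. It is also supermodular: its mixed derivative is $0$ on $[0,\eta)^2$ and $1$ elsewhere. Adding an element of $O$ to $X$ only increases $\beta$, and adding an element of $\overline O$ only decreases $\alpha$. So the second difference of $f$ is non-positive for two elements on the same side of $O$, by concavity, and for two elements on opposite sides, by supermodularity. Thus $f$ is submodular. Its maximum is $f(O)=1-\eta+\eta^2\ge3/4$.

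Fix a base $X$. Since $v_i\ge1$ on $C$, we have $|X\cap C|\le\rho(C)=x(C)\le\sigma$. Expanding the product and using (F3),
$$\mathbb E\,2^{v(X\cap O)}=\mathbb E\prod_{i\in X\cap C}\bigl(1+(2^{v_i}-1)1_{i\in O}\bigr)\le(1+2\epsilon)^{|X\cap C|}\le2^{3\epsilon\sigma}.$$
Markov's inequality gives $\Pr[\beta(X)>\eta]\le2^{-2\epsilon\sigma}\le4^{-k}$. The same argument in $\mathcal M^*$ gives $\Pr[\alpha(X)>\eta]\le4^{-k}$. Outside these two events, $f(X)=\eta$.

Apply Lemma 8 with the constant function $f_0=\eta$. Since $2^{-k}\le1/m\le\gamma$, the ratio is at most $\frac43\eta+4\gamma\le18\gamma$. $\square$

By (4), the factor $m^{O(1)}$ in Theorem 7 costs only a constant in the ratio when $k\ge\log m$. In particular, on every matroid, the best ratio attainable with polynomially many base queries is $\Theta(\gamma(\mathcal M,\log m))$. The constants depend only on the polynomial.

The function in the preceding proof can be detected by querying sets which are far from being bases. The next construction hides the optimum from these queries as well. Its matroid has the two-part form used by Vondrák [2].

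**Theorem 10.** *Let $\log n\le k\le n$. There is a direct sum of uniform matroids, of rank $n$ and with at most $n^3$ elements, on which every algorithm making at most $2^k$ arbitrary queries has approximation ratio at most $40\sqrt{k/n}$.*

*Proof.* Let $q=\lfloor\sqrt{n/(2k)}\rfloor$. If $q<10$, then the claimed bound exceeds $1$, so assume $q\ge10$. Set
$$\epsilon=1/q,\qquad\delta=4\epsilon^2,\qquad t=qk,\qquad r=q^2k.$$
Take disjoint sets $P,Q$ of sizes $q^2k$ and $q^5k$. A base omits exactly $t$ elements of $P$ and contains exactly $r$ elements of $Q$. Add $n-2r+t$ coloops, which $f$ will ignore. The rank is $n$, and there are at most $n+q^5k\le n^3$ elements.

Choose $A^*\subseteq P$ of size $t$ and $B^*\subseteq Q$ of size $r$ uniformly at random. Describe a set $X$ by $A=P\setminus X$ and $B=Q\cap X$, and write
$$a=\frac{|A|}t\in[0,q],\qquad\alpha=\frac{|A\cap A^*|}t,\qquad b=\frac{|B|}r,\qquad\beta=\frac{|B\cap B^*|}r.$$
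Put $\theta=3\epsilon(1+a)$ and $z=\alpha-\theta$. Let
$$\phi(z)=\begin{cases}0&z\le-\epsilon,\\(z+\epsilon)^2/(4\epsilon)&|z|\le\epsilon,\\z&z\ge\epsilon.\end{cases}$$
Then $z_+\le\phi(z)\le(z+\epsilon)_+$ and $0\le\phi'\le1$, and $0\le\phi''\le1/(2\epsilon)$ away from $\pm\epsilon$. Define
$$h(A,B)=\theta b+z(\beta-\delta)_+-\phi(z)(\delta-\beta)_++\delta a(2q-a).$$
We need four properties of $h$.

*(i) $h\ge0$.* The first two terms sum to $\theta(b-(\beta-\delta)_+)+\alpha(\beta-\delta)_+\ge0$. The last two have a non-negative sum, because $\phi(z)\le\alpha\le a\le a(2q-a)$.

*(ii) $h$ is submodular in $A$.* The first two terms are modular in $A$. Adding an element to $A$ changes $z$ by $(1-3\epsilon)/t$ or by $-3\epsilon/t$. A second difference of $-\phi(z)$ can be positive only if the two changes have opposite signs, and then it is at most $\frac1{2\epsilon}\cdot\frac{3\epsilon}{t^2}$. So the third term has second differences at most $3\delta/(2t^2)$. Those of the last term equal $-2\delta/t^2$.

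*(iii) The marginal value of $o\in Q\setminus B$ is non-negative, non-decreasing in $A$, and non-increasing in $B$.* Since $\delta r=4k$,
$$r\bigl(h(A,B+o)-h(A,B)\bigr)=\begin{cases}\theta&o\notin B^*,\\\theta+\phi(\alpha-\theta)&o\in B^*,\ |B\cap B^*|<4k,\\\alpha&o\in B^*,\ |B\cap B^*|\ge4k.\end{cases}$$
All three expressions are non-negative and non-decreasing in both $\theta$ and $\alpha$. The second is at least the third.

*(iv) For $b\le q$, the function $K=5(1+a)-h$ is non-negative and non-decreasing in $A$.* Indeed, $h(\emptyset,B)\le3\epsilon b\le3$, and adding an element to $A$ raises $h$ by at most
$$\frac{3\epsilon b+1+3\epsilon\delta+2q\delta}t\le\frac{4+12\epsilon^3+8\epsilon}t\le\frac5t.$$

Now let $D(B)=(1-\epsilon b)_+$, and define
$$f(X)=g(A,B)=5(1+a)\bigl(1-D(B)\bigr)+D(B)\,h(A,B).$$
By (i) and (ii), $g$ is non-negative and submodular in $A$. If $|B|\ge qr$, then the marginal value of $o\in Q\setminus B$ is zero. If $|B|<qr$, then it is
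$$g(A,B+o)-g(A,B)=\frac{K(A,B)}{qr}+D(B+o)\bigl(h(A,B+o)-h(A,B)\bigr).$$
By (iii) and (iv), this is non-negative, non-increasing in $B$ and non-decreasing in $A$. Enlarging $X$ shrinks $A$ and enlarges $B$, so $f$ is submodular.

By symmetry, the optimum does not depend on $A^*,B^*$. It is at least
$$g(A^*,B^*)\ge10\epsilon+(1-\epsilon)(1-\delta)\ge1.$$

Let $f_0$ be defined like $f$, with $h$ replaced by $\theta b+\delta a(2q-a)$. On bases $a=b=1$, so $f_0\le10\epsilon+6\epsilon+8\epsilon=24\epsilon$.

Fix any set $X$. If $b\ge q$, then $f(X)=f_0(X)$. Otherwise $|B|\le q^3k$. Each $J\subseteq P$ lies in $A^*$ with probability at most $\epsilon^{|J|}$, and each $J\subseteq Q$ lies in $B^*$ with probability at most $\epsilon^{3|J|}$. Hence
$$\mathbb E\,2^{|A\cap A^*|}\le(1+\epsilon)^{|A|}\le e^{ak},\qquad\mathbb E\,2^{|B\cap B^*|}\le(1+\epsilon^3)^{|B|}\le e^k.$$
So each of the events $|A\cap A^*|>2(1+a)k$ and $|B\cap B^*|>4k$ has probability at most $4^{-k}$. If neither occurs, then $z\le-\epsilon$ and $\beta\le\delta$, and again $f(X)=f_0(X)$.

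Lemma 8 bounds the ratio by $24/q+4/n$. As $q\ge10$, we have $\sqrt{n/(2k)}\le1.1q$. The bound is therefore at most $38\sqrt{k/n}+4/n\le40\sqrt{k/n}$. $\square$

Taking $k=\Theta(\log n)$ in Theorems 7(b) and 10 gives the polynomial-time ratio $\Theta(\sqrt{(\log n)/n})$ stated in the introduction.

### 3.2. Local search with large exchanges

We return to the algorithm analyzed in [1]. A base $S$ is a *$k$-local optimum* if $f(S)\ge f(X)$ for every base $X$ with $|X\setminus S|\le k$. The function $f$ is *symmetric* if $f(A)=f(\overline A)$ for all $A$.

**Theorem 11.** *Let $\mathcal M$ be any matroid of rank $n\ge2$, let $1\le k\le n$, and let $S$ be a $k$-local optimum of a non-negative submodular function $f$.*

*(a) We have $f(S)\ge\dfrac{k-1}{2n-k-1}f(O)$.*

*(b) If $f$ is monotone, then $f(S)\ge\dfrac{n-1}{2n-k-1}f(O)$.*

*(c) If $f$ is symmetric, then $f(S)\ge\dfrac{n-1}{3n-2k-1}f(O)$.*

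*For all such $n$ and $k$, each bound is attained on some matroid.*

*Proof.* Let $d=|O\setminus S|$. If $d\le k$, then $f(S)\ge f(O)$. Otherwise, the base $X$ of Lemma 6 satisfies $f(S)\ge\mathbb Ef(X)$. Since $d(d-1)-(d-k)(d-k-1)=k(2d-k-1)$, we obtain
$$(2d-k-1)f(S)\ge(k-1)f(O)+(d-k)\Gamma.$$
For (a), use $\Gamma\ge0$. For (b), use $\Gamma\ge f(O)$. For (c), as in the case $k=1$ treated by Lee et al. [8], subadditivity and symmetry give
$$f(O)\le f(O\cap S)+f(O\setminus S),\qquad f(O\setminus S)=f(S\cup\overline O)\le f(S)+f(\overline{S\cup O}),$$
so that $\Gamma\ge f(O)-f(S)$. This proves the three bounds with $d$ in place of $n$. All three are non-increasing in $d$, and $d\le n$.

Parts (a) and (b) are attained on partition matroids by [1, Theorem 10]. For (c), take the partition matroid with parts $\{s_i,o_i\}$, $1\le i\le n$, together with a loop $z$. Let $f$ be the cut function of the undirected graph with an edge $s_io_j$ of weight $1$ for all $i\ne j$, and an edge $o_jz$ of weight $2(n-k)$ for all $j$. A base containing $t$ of the elements $o_j$ has value
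$$(n-t)(n-t-1)+t(t-1)+2t(n-k)=n(n-1)-2t(k-t).$$
Hence the base with $t=0$ is a $k$-local optimum of value $n(n-1)$, while the base with $t=n$ has value $n(3n-2k-1)$. $\square$

## Appendix A. Earlier algorithms for matroid bases

*Non-monotone functions.* Lee et al. [8] obtain the ratio $1/6-\epsilon$ for matroids with two disjoint bases. Vondrák [2] obtains $\frac12(1-1/\nu-o(1))$ when the fractional base packing number is at least $\nu\in(1,2]$. He also shows that for $\nu=\ell/(\ell-1)$, with $\ell\ge2$ a fixed integer, beating $1-1/\nu$ by a constant requires exponentially many queries. Oveis Gharan and Vondrák [15] lower this threshold to $1-e^{-1/\ell}$.

These hardness results concern fixed $\nu$ and worst-case matroids. The positive results, like those of [11, 12], are of order $1-1/\nu$, which can be as small as $\Theta(1/n)$ even without coloops. Theorem 7 gives $\Omega(\sqrt{(\log n)/n})$ in polynomial time for every $\nu$. Thresholds of the same square-root form were found by Svitkina and Fleischer [14] for several submodular minimization problems.

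*Related settings.* Algorithms restricted to base queries are studied for monotone functions in [16]. When all independent sets are feasible, constant ratios are possible for non-monotone functions; see Aggarwal and Lu [17] for recent algorithms and hardness results. Those guarantees do not carry over to bases, since extending an independent set to a base can destroy its value.
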